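# Group calibration and sufficiency from a single inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Simchowitz and Hardt showed that a score with small excess risk is approximately calibrated and approximately sufficient with respect to a group attribute. We give a proof of a few lines. It compares the risk of the score with the risks of its two recalibrations, one that uses the attribute and one that does not. Both criteria then follow from the same elementary inequality, with no estimate of the distance to the Bayes score. The constants 4 and 2 in the original theorem both become 1, and a two-group example shows that this is optimal.

## 1 Introduction

A score trained only for accuracy may satisfy fairness criteria that were never imposed on it. The main theorem of Liu, Simchowitz and Hardt [2019, Theorem 2.3] makes this precise for two criteria. *Group calibration* asks that, within each group, the score equal the rate of positive outcomes among those who receive it. *Sufficiency* asks only that this rate not depend on the group. The theorem bounds the violation of each criterion by a constant times the square root of the excess risk, both on average and for each group.

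The original proof is a perturbation argument. The Bayes score satisfies both criteria, a score of low risk is close to it, and the criteria are shown to survive the change of score. The last step takes work, because the score appears inside the conditioning.

This note shows that no perturbation argument is needed. A violation of either criterion means that recalibrating the score within groups would lower its risk, and the risk cannot fall below the Bayes risk.

### 1.1 Our results

Let $X$ be the features, $A$ the attribute, $Y\in\{0,1\}$ the outcome, and $f=f(X)$ a score. Write

$$v=\mathbb E[Y\mid f],\qquad u=\mathbb E[Y\mid f,A],\qquad f^B=\mathbb E[Y\mid X,A].$$

The calibration gap is $\mathbb E|f-u|$ and the sufficiency gap is $\mathbb E|v-u|$. Let $\mathcal L$ denote the risk, and put $\mathcal L^*=\mathcal L(f^B)$.

**Theorem 1.1 (Informal).** *For a $\kappa$-strongly convex Bregman loss, both gaps are at most $\sqrt{(\mathcal L(f)-\mathcal L^*)/\kappa}$. Within a group of mass $p$, they are at most $1/\sqrt p$ times this quantity. Neither bound holds with a smaller universal constant.*

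The proof uses one fact. Among all predictors built from given information, the conditional mean has the least risk, and any other pays at least $\kappa$ times its mean squared distance from the conditional mean. Now $v$ is the best predictor built from $f$, $u$ is the best built from $(f,A)$, and $f^B$ is the best built from $(X,A)$. Hence, for $h=f$ and for $h=v$,

$$\kappa\,\mathbb E(h-u)^2\ \le\ \mathcal L(h)-\mathcal L(u)\ \le\ \mathcal L(f)-\mathcal L^*.$$

Cauchy–Schwarz turns this line into all four bounds.

### 1.2 Related work

Liu et al. [2019, Appendix B] first bound $\mathbb E(f-f^B)^2$ by the excess risk, and then treat the two gaps separately. For sufficiency, they prove that $f^B$ is sufficient, compare $\mathbb E[Y\mid f]$ with $\mathbb E[Y\mid f^B]$, and compare $\mathbb E[Y\mid f,A]$ with $\mathbb E[Y\mid f^B,A]$. This takes tower identities, the conditional Jensen inequality, and two rounds of $(s+t)^2\le 2s^2+2t^2$. Shui et al. [2022, Theorem 4.1] adapt that argument to bound the sufficiency gap by $4\,\mathbb E|f-f^B|$. The proof here needs none of these steps.

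Our ingredients are classical. The optimality of conditional means for Bregman losses goes back to Savage [1971]; see also Banerjee et al. [2005]. Its quantitative form, (1) below, is the *strong properness* of Agarwal [2014]. Inequality (4) is a weakened form of the calibration–refinement decomposition [DeGroot and Fienberg, 1983; Bröcker, 2009]. The idea that miscalibration yields a post-processing of lower loss underlies the work of Hébert-Johnson et al. [2018] and Błasiok et al. [2023], and the calibration half of our proof is an instance of it.

The closest work to the sufficiency half concerns the *grouping loss* of Kull and Flach [2015]. Perez-Lebel et al. [2023, Theorem 4.1] split this loss by a generalized law of total variance. Their "explained" term, for the partition given by $A$, equals our $\mathcal L(v)-\mathcal L(u)$. Charpentier and Fernandes Machado [2026] give chain decompositions of proper losses along nested $\sigma$-algebras. Our bounds could also be derived from these identities together with (1), although we have not seen this done. Our argument keeps only the first step of such a derivation, and only as an inequality. What we contribute is this short route to the theorem, not a new decomposition.

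## 2 Formal setup and results

The variables $X$ and $A$ take values in arbitrary measurable spaces, and $A$ need not be a function of $X$. A *score* is a measurable function $f=f(X)$ with values in $[0,1]$. We keep the notation $u,v,f^B$ from above.

A *loss* is a Borel map $\ell:[0,1]\times\{0,1\}\to[0,\infty]$ that is finite for predictions in $(0,1)$. We use the convention $0\cdot\infty=0$. The *risk* of a $[0,1]$-valued random variable $h$ is $\mathcal L(h)=\mathbb E\,\ell(h,Y)$, and $\mathcal L^*=\mathcal L(f^B)$.

**Definition 1** (Liu et al., 2019). The *calibration gap* and *sufficiency gap* of $f$ are

$$\mathbf{cal}_f(A)=\mathbb E|f-u|,\qquad \mathbf{suf}_f(A)=\mathbb E|v-u|.$$

When $\Pr[A=a]>0$, the per-group gaps $\mathbf{cal}_f(a;A)$ and $\mathbf{suf}_f(a;A)$ are the same expectations conditioned on $A=a$.

### 2.1 Sufficiency and calibration

We use the hypothesis of Liu et al., without their additional condition that $f^B$ be a critical point of the risk. Their formula for the loss contains a misprint, and Appendix A.2 shows that our result covers both orientations of the Bregman divergence.

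**Assumption 1.** There are a differentiable function $g$ and a constant $\kappa>0$ such that, for all $z,y\in[0,1]$,

$$\ell(z,y)=g(y)-g(z)-g'(z)(y-z)\ \ge\ \kappa(z-y)^2.$$

The formula extends $\ell$ to non-binary $y$. The square loss is the case $g(t)=t^2$, with $\kappa=1$. We need only the following consequence, proved in Appendix A.1.

**Lemma 2.1.** *Let $Y_q\sim\mathrm{Bernoulli}(q)$. Under Assumption 1,*

$$\mathbb E\,\ell(z,Y_q)\ \ge\ \mathbb E\,\ell(q,Y_q)+\kappa(z-q)^2\qquad\text{for all }z,q\in[0,1].\tag{1}$$

*The logistic loss also satisfies (1), with $\kappa=2$ in nats and $\kappa=2/\ln 2$ in bits.*

The main theorem is proved in Appendix B.

**Theorem 2.2 (Excess risk bounds both gaps).** *Let $\ell$ satisfy Assumption 1, or merely (1). For every score $f$ and every attribute $A$,*

$$\max\{\mathbf{cal}_f(A),\ \mathbf{suf}_f(A)\}\le\sqrt{\frac{\mathcal L(f)-\mathcal L^*}{\kappa}}.\tag{2}$$

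*For every $a$ with $\Pr[A=a]>0$,*

$$\max\{\mathbf{cal}_f(a;A),\ \mathbf{suf}_f(a;A)\}\le\sqrt{\frac{\mathcal L(f)-\mathcal L^*}{\kappa\,\Pr[A=a]}}.\tag{3}$$

Liu et al. state (2) with an extra factor 4 and (3) with an extra factor 2, so Theorem 2.2 contains their theorem. Their written argument for the per-group sufficiency gap ends with a factor 4, so (3) also justifies the constant they state. Since $f$ is arbitrary, the bounds apply to the output of any learning algorithm, including empirical risk minimization.

### 2.2 Lower bounds for sufficiency and calibration

Liu et al. showed that the square root is necessary. The next statement, proved in Appendix C, settles the constants.

**Proposition 2.3.** *Let $\ell$ be the square loss. For every $p\in(0,1)$ there are a distribution with $\Pr[A=1]=p$ and a score $f$ such that*

$$\mathbf{cal}_f(1;A)=\mathbf{suf}_f(1;A)=\sqrt{1-p}\,\sqrt{\frac{\mathcal L(f)-\mathcal L^*}{p}}>0.$$

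*When $p=1/2$, both average gaps attain the bound (2).*

Letting $p\to0$ shows that the constant in (3) cannot be lowered uniformly in $p$, for either gap.

**Conclusion.** Both gaps measure a distance to the groupwise recalibration $u$, one from $f$ and the other from $v$. The corresponding risks satisfy $\mathcal L^*\le\mathcal L(u)\le\mathcal L(v)\le\mathcal L(f)$, so the excess risk controls both distances. The Bayes score enters only through the first of these inequalities. In particular, Theorem 2.2 remains true with $\mathcal L(u)$ in place of $\mathcal L^*$, a form that can be informative even for scores far from Bayes optimal.

## A Additional proofs for Section 2.1

### A.1 Proof of Lemma 2.1

The term $g(y)$ cancels in $\ell(z,y)-\ell(q,y)$, so this difference is affine in $y$. Its mean at $y=Y_q$ is therefore its value at $y=q$, which is $\ell(z,q)\ge\kappa(z-q)^2$. This proves (1).

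The logistic loss is unbounded, so we check it directly. Put

$$\varphi(z)=\mathbb E\,\ell(z,Y_q)=-q\ln z-(1-q)\ln(1-z),$$

a continuous map from $[0,1]$ to $[0,\infty]$. On $(0,1)$, the derivative of $\varphi(z)-2(z-q)^2$ is $(z-q)\big(\frac1{z(1-z)}-4\big)$. The second factor is nonnegative, so $\varphi(z)-2(z-q)^2$ is least at $z=q$. This is (1) with $\kappa=2$. Dividing by $\ln2$ gives the statement in bits. ∎

### A.2 Comparison with the original assumption

This subsection only reconciles conventions, and the proof of Theorem 2.2 does not use it. Assumption 1 of Liu et al. has three parts:

- (a) $\ell(z,y)\ge\kappa(z-y)^2$.
- (b) $\ell$ is a Bregman divergence, printed as $g(z)-g(z)-g'(z)(z-y)$.
- (c) $\partial_z\ell(f^B,Y)$ has mean zero.

Their proof applies (a) to all $y\in[0,1]$, and applies (c) conditionally on $(X,A)$.

Correcting the second $g(z)$ to $g(y)$ and renaming $-g$ as $g$ gives our Assumption 1. One may instead read (b) in the opposite orientation, $\ell(z,y)=g(z)-g(y)-g'(y)(z-y)$. Conditional (c) then says that $\mathbb E[g'(Y)\mid X,A]=g'(f^B)$, so

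$$\mathcal L(f)-\mathcal L^*=\mathbb E\big[g(f)-g(f^B)-g'(Y)(f-f^B)\big]=\mathbb E\,\ell(f,f^B)\ge\kappa\,\mathbb E(f-f^B)^2.$$

The last expectation is the excess risk of $f$ under the square loss. Theorem 2.2 for the square loss therefore gives (2) and (3) under this reading too.

No strength is lost by reading (a) and (c) as their proof does, because the theorem is false otherwise.

*If (a) is required only for binary $y$.* Take $g(t)=(t-\frac12)^4$ in our orientation. With $s=z-\frac12$ and $r=y-\frac12=\pm\frac12$,

$$\ell(z,y)=(r-s)^2(r^2+2rs+3s^2)\ge\tfrac16(z-y)^2.$$

Let $X$ and $A$ be constant, $\mathbb EY=\frac12+\varepsilon$ and $f\equiv\frac12$. Then (c) holds and the calibration gap is $\varepsilon$, but the excess risk is only $\varepsilon^4$.

*If (c) is required only on average, in the opposite orientation.* Take $g(t)=(t-\frac12)^2+(t-\frac12)^4$, so that (a) holds with $\kappa=1$. Let $A$ be constant, and let $f^B=X$ be uniform on $\{\frac14,\frac34\}$. Then $\mathbb E[\partial_z\ell(f^B,Y)\mid X]=\pm\frac3{16}$, which has mean zero but never vanishes. A suitable small perturbation $f$ of $f^B$ therefore has $\mathcal L(f)<\mathcal L^*$.

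## B Proof of Theorem 2.2

Let $Z$ be any random variable, let $h$ be a $[0,1]$-valued measurable function of $Z$, and put $m=\mathbb E[Y\mid Z]$. Conditionally on $Z$, the value of $h$ is fixed and $Y$ is Bernoulli with mean $m$. Applying (1) with $(z,q)=(h,m)$ and averaging over $Z$ gives

$$\mathcal L(h)\ \ge\ \mathcal L(m)+\kappa\,\mathbb E(h-m)^2.\tag{4}$$

Taking $h\equiv\frac12$ shows that every conditional mean of $Y$ has finite risk, so the differences below are well defined. We apply (4) with three choices of $Z$:

- With $Z=f$ and $h=f$, it gives $\mathcal L(v)\le\mathcal L(f)$.
- With $Z=(X,A)$ and $h=u$, it gives $\mathcal L^*\le\mathcal L(u)$.
- With $Z=(f,A)$ and $h\in\{f,v\}$, it gives $\kappa\,\mathbb E(h-u)^2\le\mathcal L(h)-\mathcal L(u)$.

Hence, for $h\in\{f,v\}$ and any event $B$ of positive probability, Cauchy–Schwarz yields

$$\Big(\mathbb E\big[\,|h-u|\ \big|\ B\big]\Big)^2\ \le\ \frac{\mathbb E(h-u)^2}{\Pr[B]}\ \le\ \frac{\mathcal L(h)-\mathcal L(u)}{\kappa\Pr[B]}\ \le\ \frac{\mathcal L(f)-\mathcal L^*}{\kappa\Pr[B]}.$$

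The choice $h=f$ is calibration and $h=v$ is sufficiency. Taking $B$ to be the whole space gives (2), and taking $B=\{A=a\}$ gives (3). ∎

## C Proof of Proposition 2.3

Let $X$ be constant, $f\equiv\frac12$, $A\sim\mathrm{Bernoulli}(p)$, and $\Pr[Y=1\mid A]=\frac12+\frac12(A-p)$. Then $v=f$ and $u=f^B=f+\frac12(A-p)$, so

$$\mathcal L(f)-\mathcal L^*=\mathbb E(f-f^B)^2=\frac{p(1-p)}4,\qquad \mathbf{cal}_f(1;A)=\mathbf{suf}_f(1;A)=\frac{1-p}2.$$

This is the stated identity. When $p=\frac12$, we have $|f-u|=|v-u|=\frac14=\sqrt{\mathcal L(f)-\mathcal L^*}$ almost surely, so both average gaps attain (2). ∎
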